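# A Short Proof of the Adaptivity of NeighBlock Wavelet Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Cai and Silverman showed that, in the Gaussian sequence model, their NeighBlock estimator attains the minimax rate over Besov classes $B^\alpha_{p,q}$ with $p\ge2$, and comes within a logarithmic factor of it when $p<2$ and $\alpha p\ge1$. We give a short proof, with the same blocks, threshold, rates and range of parameters. The part of a block that the James–Stein rule removes is a bounded, nonexpansive function of the data. The error is therefore at most the error made on pure noise plus a nonrandom term, and no risk has to be calculated at a nonzero signal. For $p,q\ge1$, the same inequality carries the result over to sampled data when $\alpha>1/p$, or $\alpha=1/p$ and $q=1$. In the remaining cases no estimator based on the samples is uniformly consistent.

**Keywords:** Block Thresholding; James–Stein Estimator; Inversion in a Sphere; Adaptivity; Besov Space.

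**AMS Subject Classification:** Primary 62G08, Secondary 62G20.

## 1 Introduction

Suppose that a function $f$ on $[0,1]$ is to be recovered from the observations

$$Y_i=f(i/n)+\sigma z_i,\qquad i=1,\dots,n, \tag{1}$$

where $\sigma$ is known and the $z_i$ are independent standard normal variables.

Block thresholding methods, studied by Hall, Kerkyacharian and Picard [10] and Cai [3], shrink the empirical wavelet coefficients of $f$ in groups. The NeighBlock estimator of Cai and Silverman [4] lets the shrinkage of each group depend on a larger window around it. Their main result is that this estimator adapts to unknown Besov smoothness. It appears as Theorems 1 and 2 of the report [4], and it is proved there in sequence form as Theorem 7.

That proof imports an oracle inequality from [3], which rests on Stein's unbiased risk formula and the noncentral chi-square distribution. It then sums over blocks by separate arguments for $p\ge2$ and $p<2$, and appeals to equivalence theory to return to (1). Brown, Cai and Zhou ([1] and [2]) later gave an elementary oracle inequality that can replace the first step. This yields the simplest earlier proof known to us.

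Our proof starts from a geometric fact. The residual of the James–Stein rule is the identity inside a ball and the inversion in its boundary outside, so it folds the whole space into the ball without increasing distances. It follows that adding a signal to the noise changes the error in a block by no more than the norm of the signal, and by no more than the diameter of the ball. What remains is to bound the risk at zero and to count blocks.

Section 2 defines the estimator, and Section 3 states the results. In Section 4 we compare the argument with earlier ones. Section 5 contains the proofs; the complete proof of the sequence theorem is in Sections 5.1 and 5.2.

## 2 The estimation method

### 2.1 Notation and conventions

We write $\|\cdot\|$ for the Euclidean or $L^2[0,1]$ norm, and $a\wedge b$ and $a\vee b$ for the minimum and maximum. Constants $C$ do not depend on $n$ or on the unknown signal.

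Let $\phi$ and $\psi$ be a compactly supported orthonormal scaling function and wavelet, with $\int\phi=1$. We assume that $\psi$ is $r$-regular for some $r\ge1$, meaning that it has $r$ continuous derivatives and $r$ vanishing moments. Let $\phi_{jk}$ and $\psi_{jk}$, $1\le k\le2^j$, be the periodizations of $2^{j/2}\phi(2^jt-k)$ and $2^{j/2}\psi(2^jt-k)$, and fix a primary level $j_0$.

We use three standard facts (Daubechies [6]). The $\phi_{j_0k}$ and the $\psi_{jk}$ with $j\ge j_0$ form an orthonormal basis of $L^2[0,1]$. The scaling functions of any level span the same space as the constants together with the wavelets of all lower levels. Finally, $\sum_{i\in\mathbb Z}\phi(t-i)=1$.

The coefficient array $\theta$ of $f$ consists of the vector $\xi$ of $2^{j_0}$ scaling coefficients and the vectors $\theta_j=(\theta_{jk})_k$ for $j\ge j_0$. Put $s=\alpha+1/2-1/p$. The Besov body $\Theta^s_{p,q}(M)$ is the set of arrays with

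$$|\theta|_{b^s_{p,q}}=\Big\{\sum_{j\ge j_0}\big(2^{js}\|\theta_j\|_p\big)^q\Big\}^{1/q}\le M,$$

with a supremum when $q=\infty$. The Besov class $B^\alpha_{p,q}(M)$ is the set of $f$ with $\|\xi\|_p+|\theta|_{b^s_{p,q}}\le M$. For $0<\alpha<r$ and $p,q\ge1$, this norm is equivalent to the usual periodic Besov norm (Meyer [12]).

The sequence model is

$$y=\theta+w, \tag{2}$$

where the entries of $w$ are independent $N(0,\sigma^2/n)$ variables. It describes the wavelet coefficients of $f$ observed in white noise. It is also what the wavelet transform of (1) becomes when discretization error is neglected.

### 2.2 The NeighBlock procedure

Put $J=\lfloor\log_2n\rfloor$, and assume that $n\ge8$ and $J>j_0$. Set

$$L_0=\lfloor(\log n)/2\rfloor,\qquad L_1=1\vee\lfloor L_0/2\rfloor,\qquad L=L_0+2L_1,\qquad \tau^2=\lambda L\sigma^2/n,$$

where $\lambda=4.505\ldots$ solves $\lambda-\log\lambda=3$. Then

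$$\log n-3<L\le3L_0. \tag{3}$$

The estimate $\hat\theta$ is formed as follows.

1. Cut each level $j_0\le j<J$ into consecutive blocks $b$ of length $L_0$. At most two blocks in a level are shorter.

2. Extend each block $b$ to a window $B=B(b)\supset b$ of $L$ cyclically consecutive indices. In [4] the window is centered on the block, except possibly at the boundary. Its position will not matter.

3. On each block set $\hat\theta_b=(1-\tau^2/\|y_B\|^2)_+\,y_b$.

4. Keep the scaling coefficients as observed, and estimate all levels $j\ge J$ by zero.

We write $\hat f$ for the function with coefficients $\hat\theta$. For the sampled data (1) we take $n=2^J$ and apply these steps to $n^{-1/2}WY$. Here $W$ is the discrete wavelet transform, the orthogonal change of coordinates from the $\phi_{Ji}$ to the wavelet basis.

**Remark 1:** An index lies in at most seven windows. Indeed, the corresponding blocks are disjoint and lie among the at most $2L-1<6L_0$ indices within distance $L-1$ of it. At most five of them have full length, and at most two are short.

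**Remark 2:** If a level has fewer than $L$ entries, we take the window to be the whole level. One could instead let it wrap around with repetitions. Step 3 would still move each block by at most $\tau$, so these levels would contribute $O(L^2/n)$ to the risk in (2), which is negligible.

## 3 Optimality of the NeighBlock procedure

### 3.1 Global rates

Define

$$\rho_n=\begin{cases}n^{-2\alpha/(1+2\alpha)}&\text{if }p\ge2,\\[2pt] n^{-2\alpha/(1+2\alpha)}(\log n)^{(2-p)/\{p(1+2\alpha)\}}&\text{if }p<2.\end{cases}$$

The power of $n$ is the minimax rate found by Donoho and Johnstone [8].

**Theorem 1** *Let $\alpha>0$, $0<M<\infty$ and $0<p,q\le\infty$. If $p<2$, assume that $\alpha p\ge1$. Then in the model (2) the NeighBlock estimator satisfies*

$$\sup_{\theta\in\Theta^s_{p,q}(M)}E\|\hat\theta-\theta\|^2\le C\rho_n,\qquad\text{and hence}\qquad\sup_{f\in B^\alpha_{p,q}(M)}E\|\hat f-f\|^2\le C\rho_n.$$

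The first bound is Theorem 7 of [4]. The second follows by Parseval's identity, and gives Theorems 1 and 2 of [4] in the model (2) over their whole range of parameters.

### 3.2 Sampled data

Section 2.1 of [4] sets the discretization error aside. If that error is counted, a condition is needed to control the point values of $f$. The next theorem gives the same rates in exactly the cases where they are possible.

**Theorem 2** *Consider the model (1) with $n=2^J$, and let $\alpha>0$, $0<M<\infty$ and $1\le p,q\le\infty$.*

*(i) Suppose that $\alpha>1/p$, or that $\alpha=1/p$ and $q=1$. Then every $f\in B^\alpha_{p,q}(M)$ has a continuous version. With this version in (1), the NeighBlock estimator satisfies*

$$\sup_{f\in B^\alpha_{p,q}(M)}E\|\hat f-f\|^2\le C\rho_n.$$

*(ii) In all other cases, the maximum risk of every estimator over the continuous members of $B^\alpha_{p,q}(M)$ is at least a positive constant independent of $n$.*

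## 4 Comparison with earlier arguments

The closest earlier result is Lemma 2 of Brown, Cai and Zhou [1], which appears with a proof as Lemma 6 of [2]. For a single block, in our notation, it reads

$$E\|\hat\theta-\theta\|^2\le\|\theta\|^2\wedge4\tau^2+4E\{\|w\|^2I(\|w\|>\tau)\}.$$

Its proof is elementary. It divides the sample space according to whether the noise and the data exceed the threshold, and bounds the loss on each part. A further lemma bounds the truncated chi-square moment. Chesneau, Fadili and Starck [5] work with a noise condition at half the threshold, as do Klopp and Noskov [11] for block soft thresholding.

The proof below does not divide the sample space. The noise enters only through the output of the estimator on pure noise, which the chi-square moment generating function bounds in one line. The sum over blocks is done once for all $p$, without the optimization in Lemma 3 of [4]. Also, Lemma 1 below compares any two inputs, so it shows at the same time that the estimator is stable under discretization error. We do not recover the sharper constants of the oracle inequality in [3] and [4]; they play no part in the theorems.

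Several ingredients are old. Comparing the risk with its value at zero is the device of Donoho and Johnstone [7] for soft thresholding. For that rule the residual is a projection onto a convex set, and is well known to be nonexpansive. The identity in the proof of Lemma 1 extends the classical distance formula for inversion. The exponential bound is Chernoff's, and cutting a Besov sum at a critical level is standard. Direct bounds on discretization error are developed by Donoho and Johnstone [9] and used in [1], and Lemma 2 is a simple bound of that kind.

## 5 Proofs

### 5.1 Reduction to pure noise

On any Euclidean space define

$$P(x)=\frac{\tau^2x}{\|x\|^2\vee\tau^2},\qquad\text{so that}\qquad(1-\tau^2/\|x\|^2)_+\,x=x-P(x).$$

**Lemma 1** *For all $x$ and $x'$, $\ \|P(x)-P(x')\|\le\|x-x'\|\wedge2\tau$.*

*Proof.* By scaling, take $\tau=1$. Clearly $\|P(x)\|\le1$, which gives the second bound. Put $a=\|x\|^2\vee1$ and $a'=\|x'\|^2\vee1$. Expanding the squares gives

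$$aa'\Big\|\frac xa-\frac{x'}{a'}\Big\|^2=\|x-x'\|^2-(a-a')\Big(\frac{\|x\|^2}a-\frac{\|x'\|^2}{a'}\Big).$$

The last product is nonnegative, because both $a$ and $\|x\|^2/a=\|x\|^2\wedge1$ are nondecreasing in $\|x\|$. Since $aa'\ge1$, the first bound follows. ∎

Let $T$ be the NeighBlock map, acting on the scaling coefficients and the levels $j<J$, and let $R(x)=x-T(x)$. Then $R(x)$ vanishes on the scaling coefficients and agrees with $P(x_B)$ on each block $b$. Summing Lemma 1 over the blocks, we get for all $x$ and $h$

$$\|R(x+h)-R(x)\|^2\le D(h),\qquad\text{where}\quad D(h)=\sum_b\big(\|h_B\|^2\wedge4\tau^2\big). \tag{4}$$

Let $u$ be the restriction of $\theta$ to these coordinates, and restrict $w$ in the same way. Since

$$T(u+w)-u=T(w)+\{R(w)-R(w+u)\},$$

we have, for every value of the noise,

$$\|\hat\theta-\theta\|^2\le2\|T(w)\|^2+2D(u)+\sum_{j\ge J}\|\theta_j\|^2. \tag{5}$$

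The first term does not involve the signal, and the other two are not random.

### 5.2 Proof of the main result

We prove Theorem 1 by bounding the terms of (5).

**The noise.** Shrinkage factors lie in $[0,1]$, so on each block

$$\|T(w)_b\|^2\le(1-\tau^2/\|w_B\|^2)_+\|w_B\|^2=n^{-1}\sigma^2(X-\lambda L)_+,$$

where $X$ is chi-square with at most $L$ degrees of freedom. Take $t=(1-1/\lambda)/2$. Since $tx_+\le e^{tx}$,

$$t\,E(X-\lambda L)_+\le(1-2t)^{-L/2}e^{-t\lambda L}=e^{-L(\lambda-1-\log\lambda)/2}=e^{-L}\le e^3/n,$$

by the definition of $\lambda$ and (3). There are at most $n$ blocks, and the scaling coefficients contribute $2^{j_0}\sigma^2/n$. Hence $E\|T(w)\|^2\le C/n$.

**The signal.** We use only the bounds $\|\theta_j\|_p\le M2^{-js}$. If $p>2$, Hölder's inequality gives $\|\theta_j\|\le M2^{-j\alpha}$, which is the same hypothesis with $p=2$. So we may assume that $p\le2$, and then $\|\cdot\|\le\|\cdot\|_p$ on vectors. Either $s=\alpha$ or $s\ge1/2$, and therefore

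$$\sum_{j\ge J}\|\theta_j\|^2\le Cn^{-2s}\le C\rho_n.$$

Each term of $D(u)$ is at most $4\tau^2$. It is also at most $(2\tau)^{2-p}\|\theta_B\|_p^p$, since a minimum does not exceed a weighted geometric mean. Use the first bound at levels below an integer $m$, where there are at most $2^m/L_0+2m$ blocks, and the second at the remaining levels. By (3) and Remark 1,

$$D(u)\le C\Big\{\frac{2^m+mL}n+\Big(\frac Ln\Big)^{1-p/2}2^{-msp}\Big\}.$$

Choose $m$ with $2^m\asymp(nL^{(2-p)/p})^{1/(1+2\alpha)}$. Then $mL\le C2^m$. Because $1+sp=p(1+2\alpha)/2$, the last term is also of order $2^m/n$. Thus $D(u)\le C2^m/n\le C\rho_n$, and taking expectations in (5) proves Theorem 1. ∎

### 5.3 Passage to sampled data

Extend $f$ periodically, and put

$$Qf(t)=n^{-1/2}\sum_{i=1}^nf(i/n)\phi_{Ji}(t)=\sum_{i\in\mathbb Z}f(i/n)\phi(nt-i).$$

The mean of $n^{-1/2}WY$ is the coefficient vector of $Qf$. We need one approximation bound, which does not involve the estimator.

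**Lemma 2** *Under the hypotheses of Theorem 2(i), the wavelet series of each $f\in B^\alpha_{p,q}(M)$ converges uniformly, and its sum satisfies $\|Qf-f\|\le Cn^{-\kappa}$, where $\kappa=\alpha/(1+2\alpha)$.*

*Proof.* Expand down to level zero, writing $f=\int f+\sum_{j\ge0}g_j$ with $g_j=\sum_k\theta_{jk}\psi_{jk}$. The finitely many new coefficients are bounded by $\|\xi\|\le C$. Put $a_j=2^{j/2}\|\theta_j\|_p$. Either hypothesis gives

$$\sum_{j\ge m}a_j\le C2^{-m(\alpha-1/p)}\qquad\text{for all }m\ge0. \tag{6}$$

Compact support gives $\|g_j\|_\infty\le Ca_j$. So the series converges uniformly, and $Q$ may be applied term by term.

Since the translates of $\phi$ sum to one, $Q$ fixes constants and

$$Qg_j(t)-g_j(t)=\sum_i\{g_j(i/n)-g_j(t)\}\phi(nt-i).$$

Only boundedly many terms are nonzero, and these have $|i/n-t|\le C/n$. Let $\ell=j\wedge J$. Using the mean value theorem if $j<J$, and the triangle inequality if $j\ge J$, we obtain

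$$|Qg_j(t)-g_j(t)|\le C2^{\ell-J}2^{j/2}\max\{|\theta_{jk}|:\operatorname{dist}(t,k2^{-j})\le C2^{-\ell}\},$$

where distance is measured modulo one.

Put $v=p\vee2$. Each $k$ enters the maximum on a set of $t$ of measure at most $C2^{-\ell}$. So the $L^v[0,1]$ norm of the maximum, and hence its $L^2$ norm, is at most $C2^{-\ell/v}\|\theta_j\|_v\le C2^{-\ell/v}\|\theta_j\|_p$. Therefore

$$\|Qg_j-g_j\|\le C2^{\ell-J}2^{-\ell/v}a_j.$$

Let $\gamma=\alpha-1/p+1/v$, and note that $\gamma\ge\alpha\wedge\frac12\ge\kappa$. Summing over $j$ with (6), and using $\kappa<1$, gives

$$\|Qf-f\|\le Cn^{-1}\sum_{j<J}2^{j(1-\gamma)}+Cn^{-\gamma}\le Cn^{-\kappa}.\qquad∎$$

**Proof of Theorem 2(i).** Since $W$ is orthogonal, $n^{-1/2}WY=u+\delta+w$, where $u$ and $w$ are as in Section 5.1 and $\|\delta\|\le\|Qf-f\|$. Remark 1 gives $D(\delta)\le7\|\delta\|^2$. So by (4) and Lemma 2,

$$\|T(u+\delta+w)-T(u+w)\|\le(1+\sqrt7)\|\delta\|\le C\rho_n^{1/2}.$$

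The result now follows from Theorem 1. ∎

**Proof of Theorem 2(ii).** There is an integer $k_0$ with $\psi(k_0)\ne0$. Otherwise every $\psi_{jk}$, $j\ge0$, would vanish at $0$, and the uniformly convergent wavelet series of $\cos2\pi t$ would sum to zero there.

Fix $n$, and define the continuous periodic function

$$h_N(t)=\frac1{N\psi(k_0)}\sum_{j=N+1}^{2N}\ \sum_{i\in\mathbb Z}\psi\big(2^j(t-i/n)+k_0\big).$$

For large $N$ it equals one at every design point. It has $n$ nonzero wavelet coefficients at each level $N<j\le2N$ and none elsewhere. At these levels

$$2^{js}\|\theta_j\|_p=\frac{n^{1/p}\,2^{j(\alpha-1/p)}}{N|\psi(k_0)|}.$$

So its Besov norm tends to zero as $N\to\infty$ if $\alpha<1/p$, or if $\alpha=1/p$ and $q>1$.

Let $c>0$ be the constant whose Besov norm is $M/2$. For large $N$, the function $f=c(1-h_N)$ lies in $B^\alpha_{p,q}(M)$ and vanishes at every design point. Also $\|f\|\ge c$, because $h_N$ is orthogonal to the constants. The data have the same distribution under $f$ as under the zero function, and any estimator $\tilde f$ satisfies

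$$\|\tilde f-f\|^2+\|\tilde f\|^2\ge\|f\|^2/2.$$

Its risk at one of these two functions is therefore at least $c^2/4$. ∎
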